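\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Square-Root Law for Multi-Version Coding with a Small Probability of Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the extended multi-version coding problem, any $c$ servers must recover the latest of $v$ versions that they have in common, or a later one. Without errors, the optimal storage per server is known to be $\Theta(\min\{1,v/c\})$ times the size of a version. We show that the linear dependence on $v$ becomes a square root when decoding may fail with a small probability for each fixed arrival pattern, and we find the leading constants. The results are for long messages, $v\to\infty$, and arrival patterns that do not depend on the random contents. For a fixed error probability $0<\epsilon<1$, we determine the optimal cost asymptotically for every $c$. It is $(1+o(1))\sqrt{(1-\epsilon)v}/c$ when $c\gg\sqrt v$. For $\ln v\ll\ln(1/\epsilon)\ll\sqrt v/\ln v$ and $c\gg\sqrt v\ln v$, the optimal cost is $(1+o(1))\sqrt{2v}/c$. The lower bounds hold for arbitrary codes, including nonlinear codes that mix versions.
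\end{abstract}

\section{Introduction}

We consider the extended multi-version coding problem of Wang and Cadambe~\cite{WangC14b,WangC18}, a relaxation of their formulation in~\cite{WangC14a}. A message has $v$ versions $W_1,\ldots,W_v$, which are independent uniform strings of $B$ bits. A larger index means a later version. Each of $n$ servers receives an arbitrary subset of $[v]=\{1,\ldots,v\}$, which we call its \emph{profile}, as in~\cite{Khab15}. Server $i$ with profile $S$ stores a function $X_{i,S}$ of $W_S=(W_j)_{j\in S}$, without knowing the other profiles. The \emph{storage cost} is at most $\alpha$ if each such function takes at most $2^{\alpha B}$ values. A client contacts any $c\le n$ servers and sees their profiles and contents. If the profiles intersect, and $m$ is their latest common version, the client must output $W_j$ for some $j\ge m$.

Keeping a full copy of the latest version received (\emph{replication}) costs $1$, and keeping one symbol of an $(n,c)$ MDS code for every version costs $v/c$. Khabbazian~\cite{Khab15} gave the lower bound $\frac{v}{c+v-1}$, together with a scheme of cost $1/\lceil c/v\rceil$ that stores part of the latest version only. Wang and Cadambe~\cite{WangC18} proved this lower bound for arbitrary codes, for $n\ge c+v-1$ and $B\to\infty$. Thus the better of the two naive strategies is within a factor of two of optimal. This linear growth in $v$ is regarded as the price of consistency in asynchronous storage, and it has counterparts for restricted classes of shared memory emulations~\cite{CWL16,SCCK16}. Later work considered correlated versions~\cite{AliC19} and servers that know other profiles~\cite{ACLT}.

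Ali and Cadambe~\cite{AliC19} defined \emph{$\epsilon$-error} multi-version codes: for every fixed choice of the servers and their profiles, the client must succeed with probability at least $1-\epsilon$ over the versions. Their converse shows that the linear cost persists if $\epsilon\to0$ while $n$, $c$ and $v$ stay fixed. It does not give the growth in $v$ at a prescribed reliability. The distinction matters because the hard profiles in~\cite{Khab15} are built one at a time, by inspecting what the servers have chosen to store. They need not be hard with high probability if those choices are random.

In this work, we show that the growth is then only a square root, with independent versions and no communication between servers. Let $\alpha_\epsilon=\alpha_\epsilon(n,c,v)$ be the infimum of the numbers $\alpha$ for which $\epsilon$-error codes of cost at most $\alpha$ exist for infinitely many $B$. In particular, $B$ tends to infinity before the other parameters do. Put
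\begin{equation}\label{eq:F}
  F=\min_{t\in\{0,1,2,\ldots\}}\ \max\left\{\frac1{t+1},\ \frac{(1-\epsilon)\,t\,v}{c^2}\right\}.
\end{equation}

\begin{theorem}\label{thm:fixed}
Fix $0<\epsilon<1$. As $v\to\infty$, we have $\alpha_\epsilon=(1+o(1))F$, uniformly in $n\ge c\ge1$. In particular, if $c/\sqrt v\to\infty$, then
\[
  \alpha_\epsilon=(1+o(1))\frac{\sqrt{(1-\epsilon)v}}{c}.
\]
\end{theorem}

Note that $F=1$ exactly when $(1-\epsilon)v\ge c^2$. So coding improves on replication for up to order $c^2$ versions. Making the error smaller than every power of $1/v$ costs only a constant factor more.

\begin{theorem}\label{thm:small}
Let $v\to\infty$ and $n\ge c$. Suppose that $c/(\sqrt v\ln v)\to\infty$, that $\ln(1/\epsilon)/\ln v\to\infty$, and that $\ln(1/\epsilon)=o(\sqrt v/\ln v)$. Then
\[
  \alpha_\epsilon=(1+o(1))\frac{\sqrt{2v}}{c}.
\]
The upper bound needs only the last of the three conditions.
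\end{theorem}

For instance, take $v=c$ and $n\ge2c$. Without errors, a server needs room for at least half of a version. With error probability $\exp(-c^{0.49})$, a fraction $(1+o(1))\sqrt{2/c}$ is necessary and sufficient. In Section~\ref{sec:all}, we also determine $\alpha_\epsilon$ for all parameters with $0<\epsilon\le1/2$, up to a factor $O(\ln^2(2+\ln(1/\epsilon)))$.

The lower bounds allow the servers and the client to share a random seed that is independent of the versions. The algorithms need no seed, since they draw a short random label for each version from its contents. If the writer attaches independent random labels instead, the guarantees hold for all fixed contents. In either case, the profiles must not depend on the labels. The storage bound always holds, and a client that cannot decode an acceptable version knows that it has failed. Unlike in probabilistic quorum systems~\cite{MRWW01}, the sets of servers that are reached and contacted are worst-case, not random.

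\section{Lower Bounds}

A general code may mix versions, and the index of the decoded version may depend on the contents. We first pass to an entropy function for which decoding is exact. The converses in~\cite{WangC18,AliC19} likewise use the fact that the decoded indices carry only a bounded number of bits.

We use only servers $1,\ldots,c$, and give the others the empty profile. A \emph{pattern} is a tuple $\bS=(S_1,\ldots,S_c)$ of profiles. Let $\mathcal G$ be the finite set of symbols $W_j$ and $X_{i,S}$, for $j\in[v]$, $i\in[c]$ and $S\subseteq[v]$. Write $X(\bS)=\{X_{i,S_i}:i\in[c]\}$.

An \emph{ideal code of cost $\alpha$} is a nondecreasing submodular function $h$ on the subsets of $\mathcal G$ such that, for all $J,S\subseteq[v]$ and $i\in[c]$,
\begin{equation}\label{eq:ideal}
  h(W_J)=|J|,\qquad h(X_{i,S})\le\alpha,\qquad h(X_{i,S}\mid W_S)=0.
\end{equation}
Here $h(A\mid Z)=h(A\cup Z)-h(Z)$, and mutual information $I$ is defined from $h$ as usual. The chain rule and the basic Shannon inequalities hold for $h$. We say that $Z$ \emph{determines} $A$ if $h(A\mid Z)=0$, and that $\bS$ \emph{yields} $j$ if $X(\bS)$ determines $W_j$. A pattern with latest common version $m$ \emph{fails} if it yields no $j\ge m$.

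\begin{lemma}\label{lem:ideal}
Let $\alpha\ge\alpha_\epsilon$. Assign nonnegative weights, of total $\mu$, to the patterns that have a common version. There is an ideal code of cost $\alpha$ whose failing patterns have total weight at most $\epsilon\mu$.
\end{lemma}
\begin{proof}
Take $\epsilon$-error codes with $B\to\infty$ and cost at most $\alpha+o(1)$. For each value of the seed and of the versions, form a table with one entry for each pattern that has a common version. The entry is an acceptable index $j$ for which the output equals $W_j$, or ``error'' if there is none. The number $N$ of possible tables does not depend on $B$. The expected weight of the error entries is at most $\epsilon\mu$.

For each seed, the tables of conditional probability less than $1/B$ have total probability at most $N/B$. Hence there are a seed and a table whose conditional probability is at least $1/B$ and whose error entries have weight at most $\epsilon\mu/(1-N/B)$. Condition on this seed and this table, and let $h_B$ be the resulting joint entropy, in bits, divided by $B$. The tuple of versions is now uniform on at least $2^{vB}/B$ values, so
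\[
  |J|-\frac{\log_2B}{B}\le h_B(W_J)\le|J|.
\]
Pass to a subsequence on which the table is constant and $h_B$ converges. The limit is an ideal code of cost $\alpha$, and a pattern with entry $j$ yields $j$.
\end{proof}

Suppose that a pattern yields $j$, and that at most $t$ of its profiles contain $j$. By~\eqref{eq:ideal},
\begin{equation}\label{eq:holders}
  1=h(W_j\mid W_{[v]\setminus\{j\}})\le h(X(\bS)\mid W_{[v]\setminus\{j\}})\le t\alpha .
\end{equation}

\subsection{First Lower Bound}

\begin{proposition}\label{prop:low1}
Let $0\le\epsilon<1$ and $\bar v=(1-\epsilon)v$. Then
\[
  \alpha_\epsilon\ge\bigl(1-\bar v^{-1/2}\bigr)F
  \qquad\text{and}\qquad
  \alpha_\epsilon\ge\min\left\{1,\frac{\sqrt{\bar v}}{2c}\right\}.
\]
\end{proposition}
\begin{proof}
Write $\alpha=\alpha_\epsilon$. Since $F\le1$, we may assume $\alpha<1$. Lemma~\ref{lem:ideal} applied to a single pattern, together with~\eqref{eq:holders}, gives $c\alpha\ge1$. Let $t=\lceil1/\alpha\rceil-1$. Then $1\le t<c$ and $\frac1{t+1}\le\alpha<\frac1t$.

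Split the servers into $g=\lceil c/t\rceil\ge2$ nonempty groups of size at most $t$. Choose, uniformly at random, a version $m$ and disjoint sets $A_1,\ldots,A_g\subseteq[v]\setminus\{m\}$, each of size $\lfloor(v-1)/g\rfloor$. Give every server in group $r$ the profile $A_r\cup\{m\}$, and let $Y_r$ be the contents of that group. Apply Lemma~\ref{lem:ideal} to the distribution of this pattern. By~\eqref{eq:holders}, the pattern yields no version other than $m$. Therefore
\[
  \E\,I(W_m;Y_1,\ldots,Y_g)\ge1-\epsilon .
\]

The sets $A_r$ are disjoint and the versions are independent, so
\[
  h(Y_r\mid W_m,Y_1,\ldots,Y_{r-1})\ge h(Y_r\mid W_{[v]\setminus A_r})=h(Y_r\mid W_m).
\]
By the chain rule, $I(W_m;Y_1,\ldots,Y_g)\le\sum_rI(W_m;Y_r)$. Given the profile $S$ of group $r$, the version $m$ is uniform in $S$. Moreover, $|S|\ge v/g$ and
\[
  \sum_{j\in S}I(W_j;Y_r)\le I(W_S;Y_r)\le h(Y_r).
\]
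Since $\sum_rh(Y_r)\le c\alpha$, we obtain
\begin{equation}\label{eq:sun}
  c\alpha\ge\bar v/g .
\end{equation}

We have $g\ge c/t>c\alpha$, so~\eqref{eq:sun} gives $g>\sqrt{\bar v}$. Also $g-1<c/t$, so $1/g>(1-1/g)t/c$. Hence $\alpha\ge(1-\bar v^{-1/2})t\bar v/c^2$. Together with $\alpha\ge1/(t+1)$, this is the first bound. For the second, $g\le2c/t$ gives $\alpha\ge t\bar v/(2c^2)$. Multiply this by $\alpha\ge1/(2t)$.
\end{proof}

\subsection{Second Lower Bound}

When the error is very small, the code must still work after any few prescribed versions are added to all the profiles. A server that holds version $j$ must then keep serving the versions after $j$, and has less room for $j$ itself. As a result, older versions can be given to more servers without becoming decodable.

\begin{proposition}\label{prop:low2}
Fix an integer $\ell\ge1$. If $v\to\infty$, $c/(\sqrt v\ln v)\to\infty$ and $\epsilon\le v^{-2\ell}$, then
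\[
  c\,\alpha_\epsilon\ge(1-o(1))\sqrt{\frac{2\ell}{\ell+1}\,v}.
\]
\end{proposition}
\begin{proof}
Let $\Delta=\lfloor\sqrt{2v/(\ell(\ell+1))}\rfloor$, fix $0<\delta<1$, and put $\alpha=(\ell-\delta)\Delta/c$. It suffices to rule out $\alpha_\epsilon\le\alpha$ for large $v$. Assume that this inequality holds.

For $1\le r\le\ell$, let $g_r=(\ell-r+1)\Delta$. Starting from version $v$ and going backwards, cut off consecutive blocks $V_1,\ldots,V_\ell$ of versions, with $|V_r|=\Delta g_r$. They fit, because $\sum_r\Delta g_r\le v$. Call a set \emph{$r$-old} if it is contained in $V_r\cup\cdots\cup V_\ell$.

For a $1$-old set $J$, let $\bS^J$ be the following random pattern. Every server receives $J$. It also receives each version of $V_r\setminus J$ with probability $1/g_r$, for every $r$, and all these choices are independent. Apply Lemma~\ref{lem:ideal} to the sum of the distributions of $\bS^J$ over all $J$ with $1\le|J|\le2\ell-1$. There are at most $v^{2\ell-1}$ such sets. We get one ideal code $h$, fixed from now on, for which
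\begin{equation}\label{eq:fail}
  \Pr[\bS^J\text{ fails}]\le1/v\qquad\text{whenever }1\le|J|\le2\ell-1 .
\end{equation}

We prove the following statements $\mathsf A_r$, for $1\le r\le\ell+1$, and $\mathsf B_r$, for $1\le r\le\ell$.

\smallskip
\noindent$\mathsf A_r$: If $J$ is $r$-old, $|J|\le2(\ell-r)+2$, and $Z\subseteq\mathcal G$ is a fixed set with $h(Z)\le\ell\Delta+1$, then
\[
  \E\,h(X(\bS^J)\mid Z)\ge(r-1)(\Delta-\ell-3).
\]

\noindent$\mathsf B_r$: If $J$ is $r$-old, $|J|\le2(\ell-r)+1$, and $j\in V_r\setminus J$, then
\[
  \Pr[\bS^J\text{ yields }j]\le v^{-2}.
\]
Statement $\mathsf A_{\ell+1}$, with $J$ and $Z$ empty, gives $c\alpha\ge\ell(\Delta-\ell-3)$. For large $v$, this is the desired contradiction. Statement $\mathsf A_1$ is trivial, so two implications remain.

\smallskip
\emph{Step 1: $\mathsf B_1,\ldots,\mathsf B_{r-1}$ imply $\mathsf A_r$, for $r\ge2$.}
This step adapts the entropy argument of priority encoding transmission and multilevel diversity coding~\cite{ABELS96,YeungZ99}. For every server $i$, every $s$, and every $j\in V_s\setminus J$, choose an independent uniform residue $\xi_{ij}$ modulo $g_s$. In \emph{round} $\tau=1,2,\ldots$, give server $i$ the set $J$ and all versions $j$ with $\xi_{ij}\equiv\tau$. Let $R_\tau\subseteq\mathcal G$ be the contents of the $c$ servers in that round. Each round is distributed as $\bS^J$, and the sequence of rounds is stationary.

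Fix $s<r$ and $m\in V_s$. For each server, take the unique round $\tau\le g_s$ in which it receives $m$. The resulting pattern is distributed as $\bS^{J\cup\{m\}}$. The set $J\cup\{m\}$ is $s$-old and has at most $2(\ell-s)+1$ elements. By $\mathsf B_1,\ldots,\mathsf B_s$, the pattern yields a version later than $m$ with probability at most $1/v$. By~\eqref{eq:fail}, it therefore yields $m$ with probability at least $1-2/v$. Summing over $m\in V_s$ gives
\begin{equation}\label{eq:pool}
  \E\,h(W_{V_s}\mid R_1,\ldots,R_{g_s})\le2 .
\end{equation}

For $0\le s\le r-1$, put
\[
  Z_s=Z\cup W_{V_{s+1}\cup\cdots\cup V_{r-1}},\qquad
  f_s(k)=\frac1k\,\E\,h(R_1,\ldots,R_k\mid Z_s).
\]
By stationarity and submodularity, $\E\,h(R_k\mid R_1,\ldots,R_{k-1},Z_s)$ is nonincreasing in $k$. Hence so is $f_s(k)$. For $s\ge1$, we have $Z_{s-1}=Z_s\cup W_{V_s}$ and $h(W_{V_s}\mid Z_s)\ge|V_s|-h(Z)$. Thus, by~\eqref{eq:pool},
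\begin{align*}
  f_s(g_s)-f_{s-1}(g_s)&=\frac1{g_s}\,\E\,I(W_{V_s};R_1,\ldots,R_{g_s}\mid Z_s)\\
  &\ge\frac{\Delta g_s-h(Z)-2}{g_s}\ \ge\ \Delta-\ell-3 .
\end{align*}
Now $f_0\ge0$, and $f_{s-1}(g_s)\ge f_{s-1}(g_{s-1})$ for $s\ge2$. It follows that
\[
  f_{r-1}(1)\ge f_{r-1}(g_{r-1})\ge(r-1)(\Delta-\ell-3).
\]
Since $Z_{r-1}=Z$, this is $\mathsf A_r$.

\smallskip
\emph{Step 2: $\mathsf A_r$ implies $\mathsf B_r$.}
We generate $\bS^J$ from three independent objects. The pattern $\bS'$ is a copy of $\bS^J$ with $j$ deleted from every profile. The pattern $\bS''$ is a copy of $\bS^{J\cup\{j\}}$. The set $H$ contains each server independently with probability $1/g_r$. Server $i$ gets $S_i''$ if $i\in H$, and $S_i'$ otherwise.

Fix any value of $\bS'$. Let $Y=X(\bS')$ and $Z=Y\cup\{W_j\}$, so that $h(Z)\le\ell\Delta+1$ and $h(W_j\mid Y)=1$. Write $X_i=X_{i,S_i''}$ and $X_H=\{X_i:i\in H\}$, and define
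\[
  \Psi=\alpha|H|-h(X_H\mid Z).
\]
If the pattern yields $j$, then
\[
  1=I(W_j;X_H\mid Y)=h(X_H\mid Y)-h(X_H\mid Z)\le\Psi .
\]
It remains to bound $\Pr[\Psi\ge1]$.

As in the proof of Shearer's inequality, $h(X_H\mid Z)\ge\sum_{i\in H}h(X_i\mid X_1,\ldots,X_{i-1},Z)$. Averaging over $H$ and applying $\mathsf A_r$ to $J\cup\{j\}$, we get, for large $v$,
\[
  \E\,\Psi\le\frac{c\alpha-(r-1)(\Delta-\ell-3)}{g_r}
  =1-\frac{\delta\Delta-(r-1)(\ell+3)}{g_r}\le1-\gamma,
\]
where $\gamma=\delta/(2\ell)$.

We finish with the standard Bernstein bound for martingales. Reveal the pairs $(\one_{i\in H},S''_i)$ one server at a time, and consider the Doob martingale of $\Psi$. Adding a server to $H$ increases $\Psi$ by an amount in $[0,\alpha]$. So the $i$th martingale difference has the form $U_i-\E[U_i\mid\text{past}]$, where $0\le U_i\le\alpha$ and $U_i=0$ if $i\notin H$. Its absolute value is at most $\alpha$, and its conditional variance is at most $\alpha^2/g_r$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and $c/g_r\le\ell/\alpha$, we obtain
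\[
  \Pr[\Psi\ge1]\le\exp\left(\frac{z^2c}{g_r}-\frac{z\gamma}\alpha\right)
  \le\exp\left(\frac{z^2\ell-z\gamma}\alpha\right)\qquad(0\le z\le1).
\]
For $z=\gamma/(2\ell)$, this is $\exp(-\gamma^2/(4\ell\alpha))$. It is at most $v^{-2}$ for large $v$, because $\alpha\le\sqrt{2v}/c=o(1/\ln v)$.
\end{proof}

\section{Asymptotically Optimal Multi-Version Coding Algorithms}

The idea is as follows. Suppose that every version after $m$ has reached at most a fraction $p$ of the $c$ servers. Then an average server has at most $pv$ such versions, and it can afford to keep about $B/c$ bits of each, and of $m$. Suppose instead that many versions after $m$ have reached a larger fraction. Then a sparse random sample of the versions contains one of them, and $B/(pc)$ bits at each of its holders suffice. The two costs balance at $p=1/\sqrt v$. To lose no constant factor, we must also deal with unevenly loaded servers, and with a small number of very popular versions. We first describe the part that is common to our two algorithms.

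\subsection{The Common Part}

As in~\cite{Khab15,WangC18}, we only specify how storage is divided among the versions. A \emph{share} of $z$ stands for $zB/c$ coded bits. To realize it, fix a large integer $Q$, view each version as $cQ$ symbols of a large field, and encode it with a Reed--Solomon code. Each server has its own list of evaluation points and keeps the first $\lceil zQ\rceil$ evaluations. A version is decodable if its shares at the $c$ servers add up to at least $c$. The client outputs the latest decodable version, provided that it is acceptable.

The shares depend on independent random \emph{labels}, one for each version, taken from a finite set. A server uses only the labels of the versions it has received. It keeps these labels and its profile in a header whose length does not depend on $B$. The label of $j$ can be taken to be a function of $W_j$, with a distribution that tends to the required one as $B\to\infty$. Consequently, if the total share of a server never exceeds $K$, and the error probability is less than $\epsilon$, then $\alpha_\epsilon\le(K+v/Q)/c$ for every $Q$. That is, $\alpha_\epsilon\le K/c$.

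Fix $0<\eta\le1/20$, and let $v$ be large in terms of $\eta$. Set
\[
  w=\lceil\eta\sqrt v\rceil,\quad D=\left\lceil\frac{\sqrt v}{\eta^2}\right\rceil,\quad
  \rho=\frac{\eta^4}{\sqrt v},\quad\sigma=\frac{\eta^4}{\ln v},\quad\lambda=\frac1{1-11\eta}.
\]
Each algorithm will choose numbers $p_j$ and $q_j$, $j\in[v]$, such that
\begin{equation}\label{eq:pq}
  0<p_j\le\frac1{\eta\sqrt v},\qquad
  aq_j\ge1\ \text{ whenever $a>p_j$ and $ac$ is an integer.}
\end{equation}

\emph{Labels.} Version $j$ is \emph{marked}, written $M_j=1$, with probability $\rho$. Otherwise $M_j=0$. Independently, it has a \emph{bonus} $b_j\in\{0,\ldots,w\}$, with $\Pr[b_j\ge s]=\sigma/s$ for $s=1,\ldots,w$. Thus $\E\,b_j\le\sigma(1+\ln w)\le\eta^4$. Coordinating choices through a random label attached to each item is a standard sampling technique~\cite{Broder97}, and the $1/s$ tail is that of priority sampling~\cite{DLT07}.

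\emph{Windows.} Consider a server with profile $S$. Its \emph{window} $T$ is the set of $j\in S$ for which the set $\{k\in S:k>j\}$ has fewer than $D$ elements, contains no marked version, and has total bonus at most $w$. So $T$ consists of the latest $|T|\le D$ versions of $S$. Only its oldest element can be marked, and its total bonus is at most $2w$. In both algorithms, the server gives every $j\in T$ the \emph{extra share}
\[
  b_j+M_jq_j .
\]

\emph{Base shares.} The server also computes numbers $x_j\in[0,2]$, which depend on $S$ but not on the labels. It starts with $x_v=1$ and, for $j=v,\ldots,1$, sets
\begin{equation}\label{eq:rec}
  x_j'=\max\left\{0,\ x_j-\frac{\one_{j\in S}}w\right\},\qquad
  x_{j-1}=x_j'+\frac{p_j}w(2-x_j').
\end{equation}
We call $\lambda x_j$ the \emph{base share} of $j$. Each algorithm will specify which base shares are added to the extra shares. The next lemma bounds their total for every profile. It uses a quadratic potential, as in the analysis of online gradient descent~\cite{Zink03}.

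\begin{lemma}\label{lem:cost}
For every profile $S$ and every $u\in[v]$,
\[
  \sum_{j\in S,\ j\ge u}x_j\le w+\sum_{j\ge u}p_j .
\]
\end{lemma}
\begin{proof}
Let $\Phi(x)=wx^2/2+x$. If $j\in S$, then $\Phi(x_j)-\Phi(x'_j)\ge x_j$. Indeed, the difference is $x_j+1/(2w)$ if $x_j\ge1/w$, and it is $\Phi(x_j)$ otherwise. If $j\notin S$, the difference is zero. Next, since $x(2-x)\le1$ and $p_j\le1$,
\[
  \Phi(x_{j-1})-\Phi(x'_j)=p_jx'_j(2-x'_j)+\frac{p_j^2(2-x'_j)^2}{2w}+\frac{p_j(2-x_j')}w
  \le p_j+\frac{4p_j}w .
\]
Summing over $j\ge u$ bounds the left side of the lemma by $\Phi(1)+(1+4/w)\sum_{j\ge u}p_j$. Finally, $\Phi(1)+\frac4w\sum_jp_j\le\frac w2+1+\frac4{\eta^2}\le w$ for large $v$.
\end{proof}

\begin{lemma}\label{lem:decode}
Fix $c$ servers and profiles with latest common version $m$. Let $T_i$ and $x_{i,j}$ be the window and the numbers~\eqref{eq:rec} of server $i$. Except with probability less than $\exp(-\eta^7\sqrt v/\ln v)$, at least one of the following holds.
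\begin{enumerate}
\item Some version $j>m$ is decodable from the extra shares alone.
\item The set $G=\{i:m\in T_i\}$ has at least $(1-4\eta)c$ elements, and every $G'\subseteq G$ with $|G'|\ge(1-5\eta)c$ satisfies $\sum_{i\in G'}\lambda x_{i,m}\ge c$.
\end{enumerate}
\end{lemma}
\begin{proof}
All sums and products over $j$ in this proof are over $j>m$. Let $a_j$ be the fraction of the $c$ servers with $j\in T_i$. Let $e_j=a_j$ if $a_j>p_j$, and $e_j=0$ otherwise. These numbers depend only on the labels of the versions later than $j$. Say that $j$ \emph{fires} if $a_jb_j\ge1$, or if $j$ is marked and $a_j>p_j$. If some $j>m$ fires, the first alternative holds by~\eqref{eq:pq}.

Reveal the labels in the order $v,v-1,\ldots,m+1$. Given the labels of the later versions, $j$ fires with probability at least $\sigma e_j/2$. To see this, assume $a_j>p_j$. If $a_j\ge1/w$, then $\Pr[a_jb_j\ge1]=\sigma/\lceil1/a_j\rceil\ge\sigma a_j/2$. If $a_j<1/w$, then $j$ is marked with probability $\rho\ge\rho wa_j\ge\eta^5a_j\ge\sigma a_j/2$.

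Using also $e^y\le1+2y$ for $0\le y\le1$, we see that each of the variables
\[
  \one_{\{j\text{ does not fire}\}}\,e^{\sigma e_j/2},\qquad
  e^{\eta\sqrt v\,p_jM_j-2\rho},\qquad
  e^{\min\{1,a_jb_j\}-2\eta^4a_j}
\]
has conditional expectation at most one. Hence each of the three products over $j$ has expectation at most one. We apply Markov's inequality to them, noting that $2\rho v\le\eta^2\sqrt v/2$. Except with probability at most
\[
  e^{-\sigma\eta w/2}+2e^{-\eta^2\sqrt v/2}<\exp(-\eta^7\sqrt v/\ln v),
\]
either some $j>m$ fires, or none does and
\begin{equation}\label{eq:three}
  \sum_je_j\le\eta w,\qquad
  \sum_jp_jM_j\le\eta,\qquad
  \sum_ja_jb_j\le2\eta^4\sum_ja_j+\frac{\eta^2\sqrt v}2 .
\end{equation}
We show that the second alternative holds in the latter case.

Since $a_j\le p_j+e_j$, we have $\sum_ja_j\le2\sqrt v/\eta\le2\eta D$. Thus~\eqref{eq:three} gives $\sum_ja_jb_j\le\eta^2\sqrt v\le\eta w$. Also $a_jM_j\le p_jM_j$, because $j$ does not fire. If $m\notin T_i$, then every element of $T_i$ is later than $m$. Moreover, $T_i$ then has $D$ elements, or contains a marked version, or has total bonus more than $w$. Therefore
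\[
  \frac{c-|G|}c\le\sum_ja_j\left(\frac1D+M_j+\frac{b_j}w\right)\le4\eta .
\]

Now take $G'$ as in the statement, and for $k\in[v]$ let $y_k=\frac1c\sum_{i\in G'}(2-x_{i,k})$. A server in $G'$ has in its window every version after $m$ that it received. So at most $a_jc$ servers of $G'$ received $j$, and~\eqref{eq:rec} gives
\[
  y_{j-1}\le\left(1-\frac{p_j}w\right)y_j+\frac{p_j+e_j}w\qquad(j>m).
\]
Since $y_v\le1$, induction gives $y_m\le1+\frac1w\sum_je_j\le1+\eta$. Hence
\[
  \frac1c\sum_{i\in G'}x_{i,m}\ge2(1-5\eta)-(1+\eta)=\frac1\lambda .\qedhere
\]
\end{proof}

\subsection{First Algorithm}

In the first algorithm, a server with a marked version in its window gives up all its base shares to make room for that version. This usually affects only a few servers.

Fix $0<\epsilon<1$, let $\bar v=(1-\epsilon)v$, and take $\eta\le\min\{1/20,\epsilon/3,\sqrt{1-\epsilon}\}$. Let $t$ attain the minimum in~\eqref{eq:F}. If $t=0$, the algorithm is replication. Assume $t\ge1$. Then
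\begin{equation}\label{eq:Fsize}
  \sqrt{\bar v/2}\le cF\le\sqrt{\bar v}.
\end{equation}
The left inequality follows by multiplying the two terms in~\eqref{eq:F}. The right one follows by trying the integer $\lfloor c/\sqrt{\bar v}\rfloor$ there. Set
\[
  p_j=\frac tc,\qquad q_j=\frac c{t+1}.
\]
Since $t\bar v/c\le cF\le\sqrt{\bar v}$, we have $p_j\le1/\sqrt{\bar v}$, and~\eqref{eq:pq} holds.

Add an independent bit to each label, by which the version is \emph{selected} with probability $\theta=1-\epsilon+3\eta$. Call a server \emph{exceptional} if its window contains a marked version, or if the sum of $x_j$ over the selected versions in its profile exceeds $\theta tv/c+2w$. An exceptional server stores only its extra shares. Every other server adds the base shares of the selected versions in its window.

\begin{proposition}\label{prop:up1}
For $v$ large in terms of $\epsilon$ and $\eta$, and all $n\ge c$, the first algorithm has error probability less than $\epsilon$. The total share of a server is at most $(1+C_\epsilon\eta)cF$, where $C_\epsilon$ depends only on $\epsilon$.
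\end{proposition}
\begin{proof}
We may assume $t\ge1$. The total share of a server is at most
\[
  2w+\max\left\{\frac c{t+1},\ \lambda\left(\frac{\theta tv}c+2w\right)\right\}
  \le\frac{\lambda\theta}{1-\epsilon}\,cF+4\lambda w .
\]
By~\eqref{eq:Fsize}, this has the stated form.

The window of a given server lies within the latest $D$ versions of its profile. So it contains a marked version with probability at most $\rho D=\eta^2+o(1)$. By Lemma~\ref{lem:cost}, the sum of $x_j$ over the selected versions in the profile has mean at most $\theta tv/c+w$. Its variance is at most $2(tv/c+w)=o(w^2)$. By Chebyshev's inequality, the server is therefore exceptional with probability at most $2\eta^2$, for large $v$. By Markov's inequality, more than $\eta c$ of the $c$ servers are exceptional with probability at most $2\eta$.

Suppose that this does not happen, that $m$ is selected, and that the conclusion of Lemma~\ref{lem:decode} holds. In its first alternative, a later version is decodable. In its second, take $G'$ to be the non-exceptional servers of $G$. Their base shares make $m$ decodable. The error probability is thus at most $2\eta+(1-\theta)+o(1)=\epsilon-\eta+o(1)$.
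\end{proof}

Since $\eta$ can be arbitrarily small, Propositions~\ref{prop:low1} and~\ref{prop:up1} give $\alpha_\epsilon=(1+o(1))F$. If $c/\sqrt v\to\infty$, then $F\le\sqrt{\bar v}/c\to0$, so $t\to\infty$. Also $cF\ge\sqrt{\bar v\,t/(t+1)}$. This completes the proof of Theorem~\ref{thm:fixed}.

\subsection{Second Algorithm}

The first algorithm can fail because of one marked version, older than $m$, that lies in every window. The second algorithm never takes storage away from later versions. It pays for a marked version with the storage that the older versions would have used. Set
\[
  q_j=\sqrt{2(j+\eta^2v)},\qquad p_j=\frac1{q_j},
\]
so that~\eqref{eq:pq} holds. Every server gives each version $j$ in its window the share
\[
  \lambda x_j+b_j+M_jq_j .
\]

\begin{proposition}\label{prop:up2}
For $v$ large in terms of $\eta$, and all $n\ge c$, the second algorithm has error probability less than $\exp(-\eta^7\sqrt v/\ln v)$. The total share of a server is at most $(1+C\eta)\sqrt{2v}$, where $C$ is an absolute constant.
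\end{proposition}
\begin{proof}
The error bound is Lemma~\ref{lem:decode} with $G'=G$. For the storage bound, we may assume that the profile is nonempty. Let $u$ be the oldest version in the window, which is the only one that can be marked. For $j\ge2$,
\[
  q_j-q_{j-1}=\frac2{q_j+q_{j-1}}\ge p_j ,
\]
so $\sum_{j\ge u}p_j\le q_v-q_u+1$. By Lemma~\ref{lem:cost}, the total share is at most
\[
  \lambda(w+q_v-q_u+1)+2w+q_u\le\lambda(q_v+3w+1)\le(1+C\eta)\sqrt{2v}.\qedhere
\]
\end{proof}

Under the conditions of Theorem~\ref{thm:small}, for any fixed $\ell$ and $\eta$, we eventually have
\[
  \exp(-\eta^7\sqrt v/\ln v)\le\epsilon\le v^{-2\ell}.
\]
Propositions~\ref{prop:low2} and~\ref{prop:up2}, with $\ell\to\infty$ and $\eta\to0$, now prove Theorem~\ref{thm:small}.

We remark that the second algorithm is causal in the sense of~\cite{WangC18}: it can be run as the versions arrive, in any order. When a version is added to the profile, a version already present can leave the window but cannot enter it. Also, no $x_j$ increases, because the update~\eqref{eq:rec} is nondecreasing in $x_j$ and nonincreasing in $\one_{j\in S}$. So the server only has to encode the new version and delete some symbols of the others.

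\section{Smaller Error Probabilities}\label{sec:all}

As $\epsilon\to0$, the cost must return to its linear zero-error order. The following theorem locates this transition up to logarithmic factors.

\begin{theorem}\label{thm:all}
There are absolute constants $C_1,C_2>0$ such that, for all $n\ge c\ge1$, $v\ge1$ and $0<\epsilon\le1/2$, with $L=\ln(1/\epsilon)$,
\[
  C_1\min\left\{c,\ v,\ \sqrt v+\frac L{\ln(2+L)}\right\}\le c\,\alpha_\epsilon
  \le C_2\min\left\{c,\ v,\ \sqrt v+L\ln(2+L)\right\}.
\]
\end{theorem}
\begin{proof}
Replication and MDS coding give $c\alpha_\epsilon\le\min\{c,v\}$. For the third upper bound, run the second algorithm with $\eta=1/20$ and with $v'=\lceil C'(v+L^2\ln^2(2+L))\rceil$ versions, of which only the first $v$ ever arrive. For a large absolute constant $C'$, Proposition~\ref{prop:up2} gives error probability less than $\epsilon$ and total share $O(\sqrt{v'})$.

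For the lower bound, Proposition~\ref{prop:low1} gives $c\alpha_\epsilon\ge\min\{c,\sqrt{v/8}\}$. It is therefore enough to show that $c\alpha_\epsilon\ge r/4$, where $r=\min\{c,v,\lfloor L/\ln(2+L)\rfloor\}$. We may assume $r\ge1$, and then $\epsilon(r+1)^r<1$.

Split the servers into $r$ nonempty groups of size at most $2c/r$. Consider the patterns in which the groups have nested profiles $[r]\supseteq S_1\supseteq\cdots\supseteq S_r\ne\emptyset$. There are at most $(r+1)^r$ of them. By Lemma~\ref{lem:ideal} with unit weights, there is an ideal code of cost $\alpha_\epsilon$ in which none of them fails. We apply to it the iterative construction of the zero-error bound~\cite{Khab15,WangC18}.

Let $Y_{s,A}$ be the contents of group $s$ when its profile is $A$. Start with $A=[r]$, $s=1$ and $Y=\emptyset$. While $A\ne\emptyset$ and $s\le r$, do the following. If some $j\in A$ satisfies
\[
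  h(W_j\mid Y,\,Y_{s,A},\,W_{A\setminus\{j\}})=0,
\]
set $Y_{s,A}$ aside and remove one such $j$ from $A$. Otherwise, assign the profile $A$ to group $s$, add $Y_{s,A}$ to $Y$, and increase $s$ by one.

Throughout, $h(W_j\mid Y,W_{A\setminus\{j\}})>0$ for every $j\in[v]$. This holds initially, and shrinking $A$ preserves it. Adding $Y_{s,A}$ to $Y$ preserves it for $j\in A$ by the rule, and for $j\notin A$ because $W_A$ determines $Y_{s,A}$. So if all $r$ groups were assigned a profile, we would have a failing nested pattern. Hence the process ends with $A=\emptyset$. At that point, at most $r-1$ sets $Y_{s,A}$ have been added to $Y$, and $r$ have been set aside. Together they determine $W_1,\ldots,W_r$, in the reverse order of removal. Thus
\[
  r\le(2r-1)\frac{2c}r\,\alpha_\epsilon\le4c\,\alpha_\epsilon .\qedhere
\]
\end{proof}

\section{Conclusion}

The linear storage cost of extended multi-version coding comes from requiring an extremely small probability of error. For long messages, arrivals that do not depend on the contents, and $c\gg\sqrt v\ln v$, the optimal cost is asymptotically $\sqrt{(1-\epsilon)v}/c$ for fixed $0<\epsilon<1$, and $\sqrt{2v}/c$ when $\ln v\ll\ln(1/\epsilon)\ll\sqrt v/\ln v$. In both ranges, coding each version separately is asymptotically optimal. The lower-order terms of our algorithms decay slowly, and we have not optimized them. For polynomially small $\epsilon$, our bounds place the leading constant between $1$ and $\sqrt2$, and its exact value is open. It also remains to close the logarithmic gaps in Theorem~\ref{thm:all}.

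\begin{thebibliography}{99}

\bibitem{WangC14b}
Z.~Wang and V.~R. Cadambe, ``On multi-version coding for distributed storage,'' in \emph{Allerton Conference on Communication, Control, and Computing}, 2014.

\bibitem{WangC18}
Z.~Wang and V.~R. Cadambe, ``Multi-version coding---An information-theoretic perspective of consistent distributed storage,'' \emph{IEEE Transactions on Information Theory}, vol.~64, no.~6, 2018. arXiv:1506.00684.

\bibitem{WangC14a}
Z.~Wang and V.~R. Cadambe, ``Multi-version coding in distributed storage,'' in \emph{IEEE International Symposium on Information Theory (ISIT)}, pp.~871--875, 2014.

\bibitem{Khab15}
M.~Khabbazian, ``Multi-version coding,'' arXiv:1503.06479, 2015.

\bibitem{CWL16}
V.~R. Cadambe, Z.~Wang, and N.~Lynch, ``Information-theoretic lower bounds on the storage cost of shared memory emulation,'' in \emph{ACM Symposium on Principles of Distributed Computing (PODC)}, 2016.

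\bibitem{SCCK16}
A.~Spiegelman, Y.~Cassuto, G.~Chockler, and I.~Keidar, ``Space bounds for reliable storage: Fundamental limits of coding,'' in \emph{ACM Symposium on Principles of Distributed Computing (PODC)}, 2016.

\bibitem{AliC19}
R.~E. Ali and V.~R. Cadambe, ``Harnessing correlations in distributed erasure-coded key-value stores,'' arXiv:1708.06042.

\bibitem{ACLT}
R.~E. Ali, V.~R. Cadambe, J.~Llorca, and A.~Tulino, ``Fundamental limits of erasure-coded key-value stores with side information,'' arXiv:1805.04337.

\bibitem{MRWW01}
D.~Malkhi, M.~K. Reiter, A.~Wool, and R.~N. Wright, ``Probabilistic quorum systems,'' \emph{Information and Computation}, vol.~170, no.~2, 2001.

\bibitem{ABELS96}
A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby, and M.~Sudan, ``Priority encoding transmission,'' \emph{IEEE Transactions on Information Theory}, vol.~42, no.~6, 1996.

\bibitem{YeungZ99}
R.~W. Yeung and Z.~Zhang, ``On symmetrical multilevel diversity coding,'' \emph{IEEE Transactions on Information Theory}, vol.~45, no.~2, 1999.

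\bibitem{Broder97}
A.~Z. Broder, ``On the resemblance and containment of documents,'' in \emph{Compression and Complexity of Sequences}, 1997.

\bibitem{DLT07}
N.~Duffield, C.~Lund, and M.~Thorup, ``Priority sampling for estimation of arbitrary subset sums,'' \emph{Journal of the ACM}, vol.~54, no.~6, 2007.

\bibitem{Zink03}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{International Conference on Machine Learning (ICML)}, 2003.

\end{thebibliography}

\end{document}
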